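# Near-Optimal Bias for Linearized Neural Critics under Markovian Sampling and the Limits of Data Drop

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\tilde O(\epsilon^{-2})$ guarantee for Natural Actor-Critic with Data Drop (NAC-DD) rests on a critic whose bias after $N$ transitions is $\tilde O(\tau/N)$, where $\tau$ bounds the mixing time. This paper determines how far that bias can be reduced. We consider a fixed policy, one trajectory of length $N$, and a known $\tau$. The target is the temporal-difference (TD) fixed point of the linearized network, assumed to lie in the projection ball. Let $H=N/\tau$ and $\kappa=1/(\lambda_0(1-\gamma))$, where $\gamma$ is the discount factor and $\lambda_0$ lower bounds the second-moment matrix of the normalized features.

We construct a critic with mean-squared error $O(\kappa^2/H)$ whose bias decays as $\exp(-cH/(\kappa\log 2\kappa))$. For critics with bounded mean-squared error, this exponent is optimal up to the factor $\log 2\kappa$. If the output must stay in the ball and the target is at least $\Delta$ from its boundary, the minimax bias for fixed problem constants is $H^{-1/2}\exp(-\Theta(\Delta^2H))$, up to constant factors. In contrast, single-pass linearized TD with step sizes at most $1/2$ has bias at least $\exp(-O(\sqrt H))$ under every data-independent schedule of dropping, batching and averaging. The lower bounds are worst-case over feature maps, and assume $\lambda_0\le1/4$ and a radius of at most $1/(1-\gamma)$.

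## 1 INTRODUCTION

In natural actor-critic methods, the bias and the variance of the critic play different roles. In the global convergence bound, the variance is multiplied by the actor's step size and the bias is not [Mondal and Aggarwal, 2024]. The bias therefore sets the number of samples that the analysis requires between policy updates.

Ganesh et al. [2025a] use this asymmetry to improve the sample complexity of neural actor-critic from $\tilde O(\epsilon^{-3})$ to $\tilde O(\epsilon^{-2})$. Their algorithm, NAC-DD, keeps one transition in every $\tilde\Theta(\tau)$ and projects the critic onto a ball around its initialization. The decisive step is their Lemma 5. Up to a width term, it bounds the critic's bias by $\tilde O(\tau/N)$, although the root-mean-squared error is $\tilde O(\sqrt{\tau/N})$. This leads to the following question:

*What is the smallest bias that a critic can achieve from $N$ Markovian transitions, and how much is lost to data drop and to the projection?*

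We show that the answer is exponentially small in $N/\tau$. No tuning of data drop in single-pass TD attains this rate, but a signed combination of drop schedules does. We also determine the cost of the projection as a function of the target's distance to the boundary.

Table 1: Bias from $N=\tau H$ transitions, for fixed problem constants and without width terms. The target is at least $\Delta$ from the boundary of a ball of radius $R$.

| Reference | Critic | Margin | Bias |
|---|---|---|---|
| Ganesh et al. [2025a] | Projected TD with data drop | $R/2$ | $\tilde O(1/H)$ |
| Theorem 3 | Single-pass TD, any data-independent schedule | $R/2$ | at least $e^{-O(\sqrt H)}$ |
| Theorem 1 | Best with bounded mean-squared error | any $\Delta\in[0,R/2]$ | $e^{-\Theta(H)}$ |
| Theorem 2 | Best with output in the ball | any $\Delta\in[0,R/2]$ | $H^{-1/2}e^{-\Theta(1+\Delta^2H)}$ |

### 1.1 RELATED WORKS

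**Data Drop:** Nagaraj et al. [2020] analyze data drop for least squares, and Samsonov et al. [2024] do so for linear TD. Ganesh et al. [2025a] use it to control the bias of a neural critic. Longer gaps, a constant step size and no projection give bias $e^{-c\sqrt H}$ by a routine argument (Appendix B.3). Theorem 3 shows that this is the limit of the approach.

**Bias Reduction under Markovian Sampling:** Huo et al. [2023] reduce the asymptotic bias of linear stochastic approximation to $O(\beta^j)$ by extrapolating over $j$ step sizes of order $\beta$. Multilevel Monte Carlo critics inherit the bias of a long run at a small expected cost and do not need the mixing time [Ganesh et al., 2025b, Naskar and Aggarwal, 2026]. Their bias bounds, proved for average reward, decay polynomially in the length of the longest run. Naskar and Aggarwal [2026] note that the projection ties their squared-bias bound to their mean-squared error bound. Theorem 2 shows, for discounted reward, when this is unavoidable. We know of no earlier critic with both mean-squared error $O(1/H)$ and bias $e^{-\Omega(H)}$ on a general state space.

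**Lower Bounds on Bias:** The link between bias and polynomial approximation is classical; see Jiao and Han [2020]. Derumigny and Schmidt-Hieber [2023] prove general bias-variance inequalities. Hoeffding [1984] and Somekh-Baruch et al. [2016] show that range constraints can rule out unbiased estimation. Theorem 2 quantifies this obstruction for critics.

### 1.2 MAIN CONTRIBUTIONS AND CHALLENGES

We give a new critic and a nearly matching lower bound on its exponent (Theorem 1), the minimax bias under projection (Theorem 2), and a lower bound for data drop (Theorem 3).

The main difficulty is the following. The TD fixed point is $A^{-1}b$, where $A$ and $b$ are stationary means. Approximating $A^{-1}$ to accuracy $\epsilon$ takes a polynomial of degree about $\log(1/\epsilon)$. Estimating a monomial takes a product of sampled matrices. Making neighboring factors independent to accuracy $\epsilon$ takes gaps of length $\tau\log(1/\epsilon)$. The total cost is $\tau\log^2(1/\epsilon)$.

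We observe that the gaps need not all be long at once. Lengthening a gap is a small correction to the expected product, and corrections at different gaps multiply. It therefore suffices to combine schedules whose *total* extra gap is of order $\tau\log(1/\epsilon)$. The combination has signed weights of exponentially large total size. We choose its order so that the contraction of the TD matrices absorbs this growth.

The combination rule is the sparse grid of Smolyak [1963], also used in multi-index Monte Carlo [Haji-Ali et al., 2016]. Sampled Neumann series are standard as well [Agarwal et al., 2017]. The new step is to apply the sparse grid to the drop gaps, in a dimension that grows linearly with $H$.

## 2 SETUP

Fix an MDP with standard Borel state and action spaces, reward $r\in[0,1]$ and discount $\gamma\in[0,1)$. Fix also a policy $\pi$, with stationary state law $d^\pi$. Write $x_t=(s_t,a_t)$ and $Z_t=(x_{t-1},x_t)$. The initial law is arbitrary.

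**Assumption 1.** For a known integer $\tau\ge2$, we have $\sup_s\|(P^\pi)^\tau(s,\cdot)-d^\pi\|_{\rm TV}\le1/4$.

Let $\mu$ be the stationary law of $Z_t$. The chain $Z_t$ mixes within $\tau+2\le2\tau$ steps. Hence its kernel $\mathsf P$ satisfies
$$\sup_z\|\mathsf P^j(z,\cdot)-\mu\|_{\rm TV}\le\sup_{z,z'}\|\mathsf P^j(z,\cdot)-\mathsf P^j(z',\cdot)\|_{\rm TV}\le2^{-\lfloor j/2\tau\rfloor}.\tag{1}$$

Let $Q(x;\zeta)$ be the critic network, and condition on its initialization $\zeta_0$. Put $u=\zeta-\zeta_0$, $Q_0(x)=Q(x;\zeta_0)$ and $\psi(x)=\nabla_\zeta Q(x;\zeta_0)$. The linearized network is $Q_0+\psi^\top u$. Let $S_R=\{u:\|u\|\le R\}$, with projection $\Pi_R$.

**Assumption 2.** We have $\|\psi\|\le1$, $|Q_0|\le q$, and $\mathbb E_\mu[\psi(x)\psi(x)^\top]\succeq\lambda_0I$ for a known $\lambda_0>0$.

For $z=(x,x')$ define
$$A(z)=\psi(x)(\psi(x)-\gamma\psi(x'))^\top,\qquad b(z)=(r(x)+\gamma Q_0(x')-Q_0(x))\psi(x).$$
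Let $A,b$ be their means under $\mu$. The target is the TD fixed point $u_*=A^{-1}b$. We write
$$H=N/\tau,\qquad\kappa=\frac1{\lambda_0(1-\gamma)},\qquad\Lambda=1+2q+2R,$$
and assume $H\ge2$ throughout.

A *critic* is any possibly randomized function $T$ of $Z_1,\dots,Z_N$. It may know everything except the transition kernel and the initial law. Its *bias* is $\|\mathbb ET-u_*\|$, and its mean-squared error (MSE) is $\mathbb E\|T-u_*\|^2$. It is *confined* if its output always lies in $S_R$. Confinement matters because $S_R$ is where a wide network is known to be close to its linearization.

The letters $c,C$ denote positive absolute constants. The letters $c',C'$ may also depend on $\kappa,q,R$.

## 3 SPARSE-GRID DATA DROP

Let $F=I-A/2$. We will see that $\|F\|<1$, so $A^{-1}=\frac12\sum_{k\ge0}F^k$.

To estimate $F^k$, cut a stretch of the trajectory into $3k$ equal blocks. Let $F_j$ be the average of $I-A(Z_t)/2$ over block $j$. For $g\in\{0,1,2,\dots\}^k$, with $|g|=\sum_ig_i$, define
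$$W(g)=F_{j_k}\cdots F_{j_1},\qquad j_i=2i+g_1+\dots+g_i .$$
This schedule drops $1+g_i$ blocks before the $i$th block that it keeps. Ordinary data drop corresponds to $W(0)$. For a level $0\le\ell\le k$, define
$$D(g)=\sum_{e\in\{0,1\}^k,\ e\le g}(-1)^{|e|}W(g-e),\qquad U_k=\sum_{|g|\le\ell}D(g).\tag{2}$$
The coefficient of $W(g)$ in $U_k$ is $\sum_{j\le\ell-|g|}(-1)^j\binom kj$. Therefore
$$U_k=\sum_{s=0}^{\ell}(-1)^{\ell-s}\binom{k-1}{\ell-s}\sum_{|g|=s}W(g).\tag{3}$$

### 3.1 ALGORITHMIC DESCRIPTION

**Algorithm 1** Sparse-Grid Data Drop

**Input:** $N,\tau,\kappa,R$, and an integer $J\ge2\log_2(2048\kappa)$.

1. Form four consecutive segments of $n=\lfloor N/4\rfloor$ transitions. Let $\bar A_i,\bar b_i$ be the averages of $A(Z_t),b(Z_t)$ over segment $i$.
2. Let $\hat u$ be the minimum-norm minimizer of $\|\bar A_1u-\bar b_1\|$ over $S_R$.
3. Discard segment 2, and set $v=\bar b_3-\bar A_3\hat u$.
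4. Cut segment 4 into $h=\lfloor n/(2\tau J)\rfloor$ *cells* of $2\tau J$ transitions.
5. For $k=1,\dots,K=\lfloor h/3\rfloor$, form $U_k$ at level $\ell_k=\lfloor k/(8\kappa J)\rfloor$, using blocks of $G_k=\lfloor h/(3k)\rfloor$ cells. Every $k$ reuses segment 4 from its start.
6. With $U_0=I$ and $\hat M=\frac12\sum_{k=0}^KU_k$, return $\tilde u=\hat u+\hat Mv$.

The schedules need not be enumerated. Set $w_{0,s}=v\mathbf 1\{s=0\}$ and $w_{i,s}=F_{2i+s}\sum_{s'\le s}w_{i-1,s'}$. Then $w_{k,s}=\sum_{|g|=s}W(g)v$. By (3), computing $U_kv$ takes $k(\ell_k+1)$ matrix-vector products.

## 4 BIAS OF THE PROPOSED CRITIC AND LOWER BOUNDS

**Assumption 3.** For a margin $\Delta\in[0,R/2]$, we have $\|u_*\|\le R-\Delta$.

Let $\mathcal P(\Delta)$ be the class of all instances, including their feature maps, that satisfy Assumptions 1–3 with given $\tau,\lambda_0,\gamma,q,R$. For the lower bounds we also require
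$$\lambda_0\le1/4,\qquad R\le1/(1-\gamma).\tag{4}$$

**Comments on Assumptions 1–3:** These conditions follow the critic analysis of Ganesh et al. [2025a]. The bound $\|\psi\|\le1$ is a rescaling of their gradient bound. We take the eigenvalue condition under the stationary law, as it is used in their Lemma 8. It suffices that it hold on the span of the features. Their proof of Lemma 5 chooses $R$ so that $\Delta=R/2$. We do not assume that $Q^\pi$ is realizable. We also use none of the assumptions on the actor, whose limitations are studied by Naskar et al. [2026].

**Theorem 1 (Optimal exponent).**

*(a) On every instance in $\mathcal P(0)$, Algorithm 1 with $J=\lceil2\log_2(2048\kappa)\rceil$ satisfies*
$$\mathbb E\|\tilde u-u_*\|^2\le\frac{C\kappa^2\Lambda^2}H,\qquad\|\mathbb E\tilde u-u_*\|\le C\kappa\Lambda\exp\Big(-\frac{cH}{\kappa\log2\kappa}\Big).$$

*(b) Assume (4) and let $V\ge1$. Every critic with MSE at most $VR^2$ throughout $\mathcal P(R/2)$ has, on some instance in that class, bias at least*
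$$cRV^{-2}\exp(-CH/\kappa).$$

Thus, asymptotically and up to the factor $\log2\kappa$, each halving of the bias costs $\tau/(\lambda_0(1-\gamma))$ transitions. None of these three factors can be removed.

**Theorem 2 (Cost of the projection).** *Let $\Delta\in[0,R/2]$.*

*(a) With $J=\lceil(384\kappa)^2\rceil$, the confined critic $\Pi_R\tilde u$ has MSE at most $C\kappa^2\Lambda^2/H$ and bias at most $C'H^{-1/2}e^{-c'\Delta^2H}$ throughout $\mathcal P(\Delta)$. It does not need to know $\Delta$.*

*(b) Assume (4). Every confined critic has bias at least $cRH^{-1/2}e^{-C\Delta^2H/R^2}$ on some instance in $\mathcal P(\Delta)$.*

In particular, the rate $\tilde O(1/H)$ of NAC-DD requires a margin of order $\sqrt{\log H/H}$, and a margin of that order suffices for Algorithm 1. At zero margin, the worst-case bias of every confined critic is at least of order $H^{-1/2}$.

We next describe the critics obtained by tuning data drop. A *single-pass TD critic* chooses nonempty batches $I_1,I_2,\dots\subseteq\{1,\dots,N\}$ with $\max I_j<\min I_{j+1}$, and step sizes $\beta_j\in[0,1/2]$. Starting from $u_0=0$, it runs
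$$u_j=\Pi_R\Big(u_{j-1}-\frac{\beta_j}{|I_j|}\sum_{t\in I_j}\big(A(Z_t)u_{j-1}-b(Z_t)\big)\Big),\tag{5}$$
with or without the projection. It returns a convex combination of its iterates. All these choices may be random, provided that they are independent of the trajectory. The linearized critic of NAC-DD is the case of equally spaced singletons. Signed extrapolation and replay are outside this class.

**Theorem 3 (Limit of data drop).** *Assume (4). There is an instance in $\mathcal P(R/2)$ on which every single-pass TD critic has bias at least $c(1-\gamma)^2Re^{-3\sqrt H}$.*

Solving these bounds for $N$ gives the following.

**Corollary 1.** *Fix $\lambda_0,\gamma,q,R$ satisfying (4), and let $\epsilon\to0$. The least $N$ for which a confined critic guarantees bias at most $\epsilon$ is $\Theta(\tau\log(1/\epsilon))$ on $\mathcal P(R/2)$ and $\Theta(\tau/\epsilon^2)$ on $\mathcal P(0)$. On $\mathcal P(R/2)$, single-pass TD needs $\Omega(\tau\log^2(1/\epsilon))$ transitions.*

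For comparison, NAC-DD spends $\tilde O(\tau/\epsilon)$ transitions to guarantee this bias.

## 5 PROOF OUTLINE

### 5.1 SAMPLING ANALYSIS

The first lemma collects standard facts. Part (a) is the usual TD energy estimate; compare Bhandari et al. [2018] and Samsonov et al. [2024].

**Lemma 1.**

*(a) For every $u$, we have $u^\top Au\ge\|u\|^2/\kappa$ and $\mathbb E_\mu\|(I-A(z)/2)u\|^2\le(1-\frac1{2\kappa})\|u\|^2$. Hence $\|A^{-1}\|\le\kappa$ and $\|F\|\le1-\frac1{4\kappa}$.*

*(b) Let $f$ take values in the unit ball of a Euclidean space. Under any initial law, $X=\|\frac1n\sum_{t=1}^nf(Z_t)-\mathbb E_\mu f\|$ satisfies $\mathbb EX^2\le32\tau/n$ and $\Pr(X\ge a)\le Ce^{-cna^2/\tau}$ for all $a\ge0$.*

### 5.2 SPARSE-GRID ANALYSIS

Let $\mathbb E_3$ denote expectation given the first three segments. The next two lemmas show that $\hat M$ is stable and nearly unbiased for $A^{-1}$.

**Lemma 2 (Stability).** *We have $\mathbb E_3\|\hat Mv\|^2\le81\kappa^2\|v\|^2$. If $J\ge(384\kappa)^2$, then also $\Pr(\|\hat M\|>9\kappa)\le e^{-ch/\kappa^2}$.*

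**Lemma 3 (Bias).** *For $1\le k\le K$, we have $\|\mathbb E_3U_k-F^k\|\le e^{-h/(192\kappa)}$. Consequently, $\|\mathbb E_3\hat M-A^{-1}\|\le C\kappa e^{-h/(384\kappa)}$.*

The residual $v$ has size $O(H^{-1/2})$, so Lemma 2 gives the MSE bound. Its conditional mean is almost $A(u_*-\hat u)$, so by Lemma 3 the correction $\hat Mv$ cancels the bias of $\hat u$. Appendix A gives the details.

### 5.3 LOWER BOUND ANALYSIS

Theorems 1(b) and 2(b) use a chain that reveals only $O(H)$ independent bits.

**Lemma 4.** *There is a family of finite, irreducible, aperiodic chains, indexed by $p\in(0,1)$ and started in stationarity, with the following properties.*

1. *Assumption 1 holds.*
2. *The state contains a bit $y_t\sim{\rm Ber}(p)$ and a sign $\xi_t$. The signs are uniform, independent, and independent of the bits.*
3. *$\Pr(y_t=y_{t+1}=0)=(1-p)(1-\theta p)$, where $\theta\in(0,1]$ does not depend on $p$.*
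4. *The first $N$ transitions are a function of $\lfloor85H\rfloor$ independent ${\rm Ber}(p)$ bits and of independent randomness whose law does not depend on $p$.*

For Theorem 1(b), we choose features so that $u_*$, as a function of $p$, has a pole within $2/\kappa$ of zero. The mean of a critic with bounded variance is close to a polynomial of degree $O(H/\kappa+\log 2V)$, which cannot follow that pole.

For Theorem 2(b), we use that $R-T\ge0$ for a confined critic. We integrate this inequality against the square of a signed combination of square-root likelihoods.

For Theorem 3, we build an instance on which all contributions to the bias have the same sign. Small total step size leaves initialization error, and large total step size forces correlated updates. Appendix B contains these proofs.

## 6 CONCLUSIONS

The critic bias bound behind NAC-DD can be improved from polynomial to exponential in $N/\tau$ without worsening the order of the MSE. The optimal exponent is $N\lambda_0(1-\gamma)/\tau$, up to a factor $\log2\kappa$ that we leave open. Single-pass TD cannot reach this rate, and confined critics need a margin to reach it.

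These results concern the critic under a fixed sample budget. They do not change the exponent in the overall $\epsilon^{-2}$ complexity of actor-critic. The lower bounds use scalar features and do not impose realizability, so a particular network or a realizable problem may admit smaller bias.

## A ANALYSIS OF THE PROPOSED CRITIC

### A.1 PROOF OF LEMMA 1

(a) Put $f=\psi(x)^\top u$ and $f'=\psi(x')^\top u$. They have the same law under $\mu$, so
$$u^\top Au=\mathbb Ef^2-\gamma\mathbb Eff'\ge(1-\gamma)\mathbb Ef^2\ge\|u\|^2/\kappa .$$
Also $\mathbb E\|A(z)u\|^2\le\mathbb E(f-\gamma f')^2\le2u^\top Au$. Expanding the square gives
$$\mathbb E\|(I-A(z)/2)u\|^2\le\|u\|^2-\tfrac12u^\top Au.$$
The bound on $\|F\|$ follows from Jensen's inequality.

(b) Let $\bar f=f-\mathbb E_\mu f$. By (1), $|\mathbb E\langle\bar f(Z_s),\bar f(Z_t)\rangle|\le4\cdot2^{-\lfloor|t-s|/2\tau\rfloor}$. Summing over $s,t$ gives $\mathbb EX^2\le32\tau/n$.

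For the tail we use McDiarmid's inequality for Markov chains [Paulin, 2015, Section 2]. Under (1), if changing one coordinate changes $\Phi(Z_1,\dots,Z_n)$ by at most $d$, then $\Pr(|\Phi-\mathbb E\Phi|\ge a)\le2e^{-ca^2/(nd^2\tau)}$. Apply it to $X$ with $d=2/n$, and use $\mathbb EX\le\sqrt{32\tau/n}$. ∎

### A.2 PROOF OF LEMMA 2

Fix $1\le k\le K$, and write $G=G_k$ and $\ell=\ell_k$. Put
$$\eta=2^{-J/2}\le\frac1{2048\kappa},\qquad\rho=2^{-JG}\le\eta^2 .$$
Note that $kG\ge h/6$.

*Counting.* By (2), $U_k$ is a sum of terms $\pm W(g)$. Their number, with multiplicity, is
$$\sum_{|g|\le\ell}2^{|\{i:g_i>0\}|}\le\eta^{-\ell}\Big(1+\frac{2\eta}{1-\eta}\Big)^k\le2^{k/(16\kappa)}e^{3\eta k}\le e^{k/(16\kappa)}.\tag{6}$$

*Contraction.* For a block $y$, let $F(y)$ be its average of $I-A(z)/2$. Then $\|F(y)\|\le2$. Let $\nu$ be the stationary law of a block. Let $L_j(y,\cdot)$ be the law of the block that follows $y$ after $j+1$ dropped blocks. It depends only on the last transition of $y$. By (1),
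$$\|L_j(y,\cdot)-\nu\|_{\rm TV}\le\rho^{j+1}.\tag{7}$$
Jensen's inequality, Lemma 1(a) and (7) give, for all $y,j,u$,
$$\int L_j(y,dy')\|F(y')u\|^2\le\Big(1-\frac1{2\kappa}+4\rho\Big)\|u\|^2\le\Big(1-\frac1{4\kappa}\Big)\|u\|^2.\tag{8}$$
The factors of $W(g)$ act on $v$ in chronological order. Applying (8) $k$ times gives $(\mathbb E_3\|W(g)v\|^2)^{1/2}\le e^{-k/(8\kappa)}\|v\|$. By (6) and Minkowski's inequality,
$$(\mathbb E_3\|\hat Mv\|^2)^{1/2}\le\tfrac12\sum_{k\ge0}e^{-k/(16\kappa)}\|v\|\le9\kappa\|v\|.$$

*Tail bound.* Let $J\ge(384\kappa)^2$. Let $\varepsilon_i\in[0,4]$ be the Frobenius distance between $A$ and the average of $A(Z_t)$ over cell $i$. By Lemma 1(b), its conditional mean given the past is at most $8/\sqrt J\le1/(48\kappa)$. By the Azuma–Hoeffding inequality, $\sum_{i\le h}\varepsilon_i\le h/(24\kappa)$ except with probability $e^{-ch/\kappa^2}$.

On this event, simultaneously for every $k$ and every schedule,
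$$\sum_{i=1}^k\|F_{j_i}\|\le k\Big(1-\frac1{4\kappa}\Big)+\frac1{2G}\cdot\frac h{24\kappa}\le k\Big(1-\frac1{8\kappa}\Big).$$
The inequality of arithmetic and geometric means gives $\|W(g)\|\le e^{-k/(8\kappa)}$. Summing with (6) as before gives $\|\hat M\|\le9\kappa$. ∎

### A.3 PROOF OF LEMMA 3

Keep the notation of A.2, and fix a unit vector $u$. For the analysis, continue the trajectory indefinitely, so that $W(g)$ and $D(g)$ are defined for every $g$. Let $y_0$ be the last transition of segment 3. By the Markov property,
$$\mathbb E_3W(g)u=\int\prod_{i=1}^kL_{g_i}(y_{i-1},dy_i)\,F(y_k)\cdots F(y_1)u .$$
This expression is linear in each kernel. Hence $\mathbb E_3D(g)u$ is the same integral with $L_j$ replaced by $\partial L_j$, where $\partial L_0=L_0$ and $\partial L_j=L_j-L_{j-1}$ for $j\ge1$.

For all $y$ and all vectors $w$,
$$\int|\partial L_j|(y,dy')\,\|F(y')w\|\le a_j\|w\|,\qquad a_0=1,\quad a_j=6\rho^j\ \ (j\ge1).$$
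For $j=0$ this follows from (8). For $j\ge1$, (7) bounds the total mass of $|\partial L_j|$ by $2(\rho^j+\rho^{j+1})\le3\rho^j$. Integrating out $y_k,\dots,y_1$ in that order yields
$$\|\mathbb E_3D(g)\|\le\prod_{i=1}^ka_{g_i}.$$

In particular, $\sum_g\mathbb E_3D(g)$ converges absolutely. Its partial sum over $\{0,\dots,j\}^k$ telescopes to $\mathbb E_3W(j,\dots,j)$, which tends to $F^k$ by (7). Therefore
$$\|\mathbb E_3U_k-F^k\|\le\sum_{|g|>\ell}\prod_ia_{g_i}\le\rho^{(\ell+1)/2}\Big(1+6\sum_{j\ge1}\rho^{j/2}\Big)^k\le2^{-kG/(16\kappa)}e^{7\eta k}.$$
The last step uses $\ell+1\ge k/(8\kappa J)$ and $\rho^{1/2}\le\eta$. Since $\eta\le1/(2048\kappa)$ and $G\ge1$, the right side is at most $e^{-kG/(32\kappa)}\le e^{-h/(192\kappa)}$.

Finally, $K\le h/3\le K+1$, so
$$\|\mathbb E_3\hat M-A^{-1}\|\le\frac h6e^{-h/(192\kappa)}+2\kappa e^{-h/(12\kappa)}\le C\kappa e^{-h/(384\kappa)}.\qquad∎$$

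### A.4 PROOF OF THEOREMS 1(a) AND 2(a)

For $i\in\{1,3\}$, put $X_i=R\|\bar A_i-A\|_{\rm F}+\|\bar b_i-b\|$. By Lemma 1(b),
$$\mathbb EX_i^2\le C\Lambda^2/H,\qquad\Pr(X_i\ge a)\le Ce^{-cHa^2/\Lambda^2}.\tag{9}$$
Since $u_*\in S_R$, the choice of $\hat u$ gives $\|\bar A_1\hat u-\bar b_1\|\le X_1$. Thus $\|A\hat u-b\|\le2X_1$, and
$$\|\hat u-u_*\|\le2\kappa X_1,\qquad\|v\|\le\min\{\Lambda,\,2X_1+X_3\}.\tag{10}$$
Lemma 2 now gives $\mathbb E\|\tilde u-u_*\|^2\le C\kappa^2\Lambda^2/H$.

Segment 2 separates $\hat u$ from segment 3. So (1) gives $\|\mathbb Ev-A(u_*-\mathbb E\hat u)\|\le2\Lambda\,2^{-\lfloor n/2\tau\rfloor}$. Write
$$\mathbb E\tilde u-u_*=A^{-1}\big(\mathbb Ev-A(u_*-\mathbb E\hat u)\big)+\mathbb E\big[(\mathbb E_3\hat M-A^{-1})v\big].$$
By Lemma 3 and $h\ge H/(16J)-1$,
$$\|\mathbb E\tilde u-u_*\|\le C\kappa\Lambda e^{-cH/(\kappa J)}.\tag{11}$$
Both bounds hold for every admissible $J$. This proves Theorem 1(a).

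Now take $J=\lceil(384\kappa)^2\rceil$. Projection does not increase the distance to $u_*$, so the MSE bound persists. By Assumption 3,
$$\|\Pi_R\tilde u-\tilde u\|=(\|\tilde u\|-R)_+\le(\|\tilde u-u_*\|-\Delta)_+ .$$
If $\|\hat M\|\le9\kappa$, then (10) gives $\|\tilde u-u_*\|\le20\kappa(X_1+X_3)$, and we use (9). On the complementary event we use Cauchy–Schwarz, the MSE bound and Lemma 2. Together,
$$\mathbb E\|\Pi_R\tilde u-\tilde u\|\le C\int_\Delta^\infty e^{-c'Ha^2}da+C'H^{-1/2}e^{-c'H}.$$
Because $\Delta\le R$, both this quantity and (11) are at most $C'H^{-1/2}e^{-c'\Delta^2H}$ after adjusting the constants. This proves Theorem 2(a). ∎

## B PROOFS OF THE LOWER BOUNDS

All instances have one action, a scalar feature, and $Q_0=0$.

**Proof of Lemma 4.** If $\tau<42$, draw $(y_t,\xi_t)$ afresh at each step. All four properties hold, with $\theta=1$.

Otherwise let $L=\lfloor\tau/42\rfloor$, and add a counter in $\{0,\dots,L\}$ to the state. A positive counter decreases by one. At zero, with probability $1/(4L)$, the bit is redrawn from ${\rm Ber}(p)$ and the counter is set to $L$. Otherwise the counter stays at zero. The bit changes only at redraws, and the sign is redrawn at every step.

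From any state, the first redraw occurs by time $2L$ with probability at least $1-e^{-1/4}>1/5$. Given this, there is no further redraw up to time $3L$ with probability at least $1/2$. On that event, the state at time $3L$ consists of a fresh bit, a zero counter and a fresh sign. So the $3L$-step kernel is minorized with constant $1/10$. Since $0.9^{14}<1/4$, the mixing time is at most $42L\le\tau$.

In stationarity the bit is independent of the counter. This gives property 3, with $\theta$ the probability of a redraw. Redraws are more than $L$ steps apart, so the trajectory uses at most $2+N/L\le85H$ bits. ∎

In B.1 and B.2, let $n=\lfloor85H\rfloor$, and let $P_p$ be the law of the $n$ bits $\omega$.

### B.1 PROOF OF THEOREM 1(b)

*The instance.* On the chain of Lemma 4, set $(\psi,r)=(\sqrt{\lambda_0},\,R/(2\kappa\sqrt{\lambda_0}))$ if $y=0$, and $(\psi,r)=(\xi,0)$ if $y=1$. By (4), $r\le1$ and $\kappa\ge4$. Also $\psi^2\ge\lambda_0$, and $\mathbb E[\psi(x)\psi(x')]=\lambda_0(1-p)(1-\theta p)$. Hence
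$$u_*=\frac R2\cdot\frac{1-p}{a(p)},\qquad a(p):=\kappa A=1-p+\kappa p+\kappa\gamma\lambda_0\theta p(1-p).$$
Since $a(p)\ge1-p$, these instances lie in $\mathcal P(R/2)$. On $I=[0,2/\kappa]$ we have $0<a\le4$. Since $a(0)=1$ and $a(-2/\kappa)<0$, the polynomial $a$ has a root $p_*\in(-2/\kappa,0)$.

Let $\delta$ be the supremum of the critic's bias over this family. The function $f(p)=\mathbb E_p[2T/R]$ is a polynomial. By continuity, it satisfies $|f(p)-(1-p)/a(p)|\le2\delta/R$ on all of $I$.

*Reducing the degree.* We bound the Taylor coefficients of $f$ by the method of Bhattacharyya [1946]. Put $p_0=1/\kappa$ and $\sigma_i=(\omega_i-p_0)/(p_0(1-p_0))$. Then
$$P_p/P_{p_0}=\prod_{i=1}^n\big(1+(p-p_0)\sigma_i\big).$$
For $k\ge1$, the coefficient $f_k$ of $(p-p_0)^k$ is therefore the covariance, under $p_0$, of $2T/R$ with the $k$th elementary symmetric polynomial in $\sigma$. The first variable has variance at most $4V$. The second has variance at most $\binom nk(2\kappa)^k$. Thus on $I$,
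$$|f_k(p-p_0)^k|\le2\sqrt V\Big(\frac{2en}{\kappa k}\Big)^{k/2}.$$
Take $K=\lceil800n/\kappa+\log_2(288\sqrt V)\rceil$. For $k>K$, the right side is at most $2\sqrt V\,12^{-k}$. So the degree-$K$ Taylor polynomial $\tilde f$ of $f$ at $p_0$ satisfies $|f-\tilde f|\le\sqrt V\,12^{-K}$ on $I$.

*Evaluating at the pole.* The polynomial $\Phi(p)=a(p)\tilde f(p)-(1-p)$ has degree at most $K+2$. It is bounded on $I$ by $4(2\delta/R+\sqrt V\,12^{-K})$, and $|\Phi(p_*)|\ge1$.

By Chebyshev's extremal inequality, a polynomial of degree at most $j$ that is bounded by one on $[-1,1]$ is bounded by $6^j$ on $[-3,3]$. In the variable $\kappa p-1$, this gives
$$1\le144\cdot6^K\big(2\delta/R+\sqrt V\,12^{-K}\big)\le288\cdot6^K\delta/R+\tfrac12 .$$
Hence $\delta\ge R\,6^{-K}/576\ge cRV^{-2}e^{-CH/\kappa}$. ∎

### B.2 PROOF OF THEOREM 2(b)

*The instance.* On the chain of Lemma 4, set $\psi=1/2$ and $r=(1-\gamma)Ry$. Then $u_*=2Rp$. With $d=\Delta/(2R)\le1/4$, the instance lies in $\mathcal P(\Delta)$ whenever $0<p\le\frac12-d$. Call such $p$ *admissible*.

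Let $T$ be confined, and let $\delta$ be the supremum of its bias over admissible $p$. Define
$$S(\omega)=\mathbb E\Big[\frac12-\frac T{2R}\,\Big|\,\omega\Big]\ge0,\qquad S_0(\omega)=\frac12-\frac1n\sum_i\omega_i .$$
Neither function depends on $p$. For admissible $p$,
$$|\mathbb E_p(S-S_0)|\le\delta/(2R).\tag{12}$$

*Square-root likelihoods.* For $|\alpha|<\pi/4$, put $p(\alpha)=(1+\sin2\alpha)/2$ and
$$\chi(\alpha)=\sqrt{P_{p(\alpha)}}=\big(\cos(\tfrac\pi4+\alpha),\,\sin(\tfrac\pi4+\alpha)\big)^{\otimes n}\in\ell^2(\{0,1\}^n).$$
Let $\Sigma$ be a sum of $n$ independent uniform signs. Then $\langle\chi(\alpha),\chi(\alpha')\rangle=\cos^n(\alpha-\alpha')=\mathbb Ee^{\mathrm i(\alpha-\alpha')\Sigma}$. Differentiating $K$ times in each variable gives
$$\|\chi^{(K)}(\alpha)\|^2=\mathbb E\Sigma^{2K}\le(2K-1)!!\,n^K\le(Kn)^K.\tag{13}$$

Set
$$w=\max\Big\{\frac{\pi d}3,\frac1{4\sqrt n}\Big\}\le\frac\pi{12},\qquad K=\lceil306^2nw^2\rceil\ge4 .$$
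Since $\frac12\sin2w\ge3w/\pi\ge d$, the value $p(\alpha)$ is admissible for $\alpha\in[-2w,-w]$. Also $p(w)\ge\frac12+0.9w$.

*Extrapolating across the boundary.* Take the nodes $\alpha_i=-w-iw/K$ for $0\le i<K$. Let $c_i$ be their Lagrange weights at the point $w$, and put $\varphi=\sum_ic_i\chi(\alpha_i)$. Since $|w-\alpha_i|\le3w$,
$$\|c\|_1\le\sum_{i=0}^{K-1}\frac{(3K)^{K-1}}{i!\,(K-1-i)!}=\frac{(6K)^{K-1}}{(K-1)!}\le17^K.$$
Apply the interpolation remainder formula to each linear functional of $\chi$. With (13), it gives
$$\|\varphi-\chi(w)\|\le\frac{(Kn)^{K/2}(3w)^K}{K!}\le\big(9w\sqrt{n/K}\big)^K.$$
For $|\alpha|\le2w$, we have $\|S_0\chi(\alpha)\|^2=\mathbb E_{p(\alpha)}S_0^2\le4w^2+\frac1{4n}\le9w^2$. Therefore
$$\sum_\omega S_0\varphi^2=\mathbb E_{p(w)}S_0+\big\langle S_0(\varphi+\chi(w)),\,\varphi-\chi(w)\big\rangle\le-0.9w+6w\big(153w\sqrt{n/K}\big)^K\le-\frac w2.\tag{14}$$

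*Positivity.* The pointwise product $\chi(\alpha_i)\chi(\alpha_j)$ equals $\cos^n(\alpha_i-\alpha_j)P_{p_{ij}}$. Here the odds of $p_{ij}$ are the geometric mean of the odds of $p(\alpha_i)$ and $p(\alpha_j)$, so $p_{ij}$ is admissible. By (12) and (14),
$$0\le\sum_\omega S\varphi^2\le\sum_\omega S_0\varphi^2+\frac\delta{2R}\|c\|_1^2\le-\frac w2+\frac\delta{2R}17^{2K}.$$
Thus $\delta\ge Rw\,17^{-2K}$. The theorem follows because $w\ge cH^{-1/2}$ and $K\le C(1+\Delta^2H/R^2)$. ∎

### B.3 PROOF OF THEOREM 3

*The instance.* The state is $(y,\xi)\in\{\pm1\}^2$, started uniformly. At each step $y$ is kept with probability $2^{-1/\tau}$ and is otherwise redrawn uniformly. The sign $\xi$ is always redrawn. The distance to stationarity after $\tau$ steps is $1/4$, so Assumption 1 holds.

Put $\alpha=(1-\gamma)/4$ and $\varepsilon=\alpha R/2$. Define
$$a(y)=\frac{1-\alpha y}2,\qquad\psi=\xi\sqrt{a(y)},\qquad r=\frac{\varepsilon(1-y)}{\sqrt{a(y)}}\mathbf 1\{\xi=1\}.$$
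By (4), $r\in[0,1]$ and $\mathbb E\psi^2=\frac12\ge\lambda_0$. Moreover,
$$A(z)=a(y)-\gamma\xi\xi'\sqrt{a(y)a(y')}\in[\alpha,\tfrac54],\qquad b(z)=\tfrac\varepsilon2(1-y)(1+\xi)\in[0,\alpha R].$$
So $A=1/2$ and $u_*=\varepsilon\le R/2$. The same bounds show that every update (5) maps $[0,R]$ into itself before projection. The projection is therefore never active.

*Averaging over the signs.* Condition on the schedule and unroll (5). Each term is a factor $b(Z_t)$ times factors $1-\beta A(Z_{t'})$ at distinct later times. The signs $\xi_{t-1}$ and $\xi_{t'-1}\xi_{t'}$ in such a term are independent and uniform. Given the process $y$, we may therefore replace $A(z)$ by $a(y)$ and $b(z)$ by $\varepsilon(1-y)/2$ when computing means.

Let $Y_j$ be the average of $y_{t-1}$ over $t\in I_j$, and let $e_j=1-\mathbb E[u_j\mid y]/\varepsilon$. Then $e_0=1$ and
$$e_j=\Big(1-\frac{\beta_j}2+\frac{\alpha\beta_j}2Y_j\Big)e_{j-1}+\frac{(1-\alpha)\beta_j}2Y_j .$$
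Thus $e_k$ is a polynomial in the $y_t$ with nonnegative coefficients. Monomials of odd degree have mean zero. For $t_1<\dots<t_{2i}$, the product $y_{t_1}\cdots y_{t_{2i}}$ has mean $2^{-\sum_l(t_{2l}-t_{2l-1})/\tau}>0$.

We may therefore discard all terms of degree above two. Using $1-\beta/2\ge e^{-\beta}$ for $\beta\in[0,1/2]$, we get
$$\mathbb Ee_k\ge e^{-\sum_{l\le k}\beta_l}+\frac{\alpha(1-\alpha)}4\sum_{i<j\le k}\beta_i\beta_j\,\mathbb E[Y_iY_j]\,e^{-\sum_{i<l\le k}\beta_l}.\tag{15}$$

*Two cases.* Let $L=\lceil\sqrt H\rceil$. Working backwards from update $k$, form groups of consecutive updates, closing a group as soon as its step sizes sum to at least one. Each complete group has sum in $[1,3/2)$.

If there are fewer than $L$ complete groups, the first term of (15) is at least $e^{-3L/2}$.

Otherwise, the last $L$ groups occupy disjoint time intervals. One of them spans at most $N/L\le\tau L$ steps, so $\mathbb E[Y_iY_j]\ge2^{-L}$ within it. If its step sizes sum to $s\ge1$, then within it $\sum_{i<j}\beta_i\beta_j\ge(s^2-s/2)/2\ge1/4$. The second term of (15) is then at least $\frac{\alpha(1-\alpha)}{16}2^{-L}e^{-3L/2}$.

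In both cases,
$$u_*-\mathbb Eu_k=\varepsilon\,\mathbb Ee_k\ge c(1-\gamma)^2Re^{-3\sqrt H}.$$
This holds, with the same sign, for every $k$ and every schedule. It is therefore preserved by convex combinations and by independent randomization. ∎

**Remark.** The order $\sqrt H$ in the exponent is attained. On any instance in $\mathcal P(0)$, run (5) without projection, with $\beta_j=1/2$ and singletons spaced $2\tau J$ apart, where $J=\lceil\sqrt H\rceil$ and $H$ is large. The argument for (8) bounds the root-mean-squared error of every iterate by $C\kappa\Lambda$. By (1),
$$\|\mathbb Eu_j-u_*\|\le\Big(1-\frac1{4\kappa}\Big)\|\mathbb Eu_{j-1}-u_*\|+C\kappa\Lambda2^{-J}.$$
After $\lfloor H/(2J)\rfloor$ updates, the bias is at most $C'e^{-c'\sqrt H}$.
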